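\documentclass[12pt,journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\sign}{\operatorname{sign}}
\begin{document}

\title{Sharp Measurement Bounds for\\ Hamming Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hamming compressed sensing (HCS) of Zhou and Tao locates every entry of a unit signal $x\in\mathbb R^n$ to within $\epsilon$, and thereby recovers its quantization, from $\mathcal O(\epsilon^{-2}\log n)$ 1-bit Gaussian measurements. We determine how many measurements this task requires. For the same matrix, a one-pass decoder without tuning parameters needs only $\mathcal O(\sigma_K\epsilon^{-2}\log n+\epsilon^{-1}\sqrt{K\log(en/K)\log n})$ of them, simultaneously for all $K$, where $\sigma_K$ is the distance from $x$ to the $K$-sparse vectors. Its error is optimal up to an absolute constant for every dimension, confidence level and degree of compressibility. If the matrix may be designed, the required number is $\sum_i\min\{|x_i|/\epsilon,x_i^2/\epsilon^2\}$ up to logarithmic factors. This is at most $\|x\|_1/\epsilon$, and it can be polynomially smaller than what Gaussian measurements allow.
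\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{igital} systems store each entry of a signal as one of $k$ levels. Whether a reconstruction produces the right levels depends on its largest entrywise error, while the theory of 1-bit compressed sensing (CS) mostly concerns the Euclidean error. This paper studies the entrywise error with which a unit signal $x\in\mathbb R^n$ can be recovered from
\begin{equation}
y=\sign(\Phi x),\qquad \Phi\in\mathbb R^{m\times n},\qquad \sign(0)=1.
\end{equation}

Throughout, $n\geq2$, the signal is fixed before $\Phi$ is drawn, and $0<\eta\leq1/10$ is the failure probability. The vector $x_{[K]}$ keeps the $K$ entries of $x$ of largest magnitude, and
\[
\sigma_K(x)=\|x-x_{[K]}\|_2,\qquad h(K)=K\log\frac{en}{K},\qquad L=\log\frac{en}{\eta}.
\]
On $[1,n]$ the function $h(K)$ increases and $h(K)/K$ decreases. The letters $c,C$ denote positive absolute constants that may change from line to line.

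\subsection{Hamming compressed sensing}

Let $Q$ be an entrywise quantizer with boundaries $-1=S_0<\dots<S_k=1$. Zhou and Tao \cite{HCS} proposed to recover $q=Q(x)$ directly. Their method estimates $p_i=\frac1\pi\arccos x_i$ by the Hamming distance between $y$ and the signs of the $i^{th}$ column of $\Phi$, and reports the interval that corresponds to the estimate. Define the squared margins
\[
\delta_i=\min_{0<j<k}\Big(p_i-\frac1\pi\arccos S_j\Big)^2,\qquad \delta=\min_i\delta_i.
\]
Their main result \cite[Theorem 2 and Corollary 2]{HCS} is that $q$ is recovered with probability $1-\eta$ from
\begin{equation}\label{E:old}
m=\mathcal O(L/\delta)
\end{equation}
measurements, with no sparsity assumption. The underlying entrywise error is $\mathcal O(\sqrt{L/m})$.

\subsection{1-bit compressed sensing}

Later work on 1-bit CS \cite{BB} bounds the entrywise error in two ways. The first is the linear estimate $\Phi^\top y$, whose entrywise error after scaling is again $\mathcal O(\sqrt{L/m})$ \cite{ZYJ,Shen}. The second is to bound it by the Euclidean error. For $K$-sparse signals the optimal Euclidean error is $K/m$ up to logarithms \cite{JLBB}, and normalized binary iterative hard thresholding (BIHT) attains it \cite{MM}; see also \cite{FJPY}. For $\|x\|_1\leq\sqrt K$ and a Gaussian matrix, the optimal uniform rate is $(K/m)^{1/3}$ up to logarithms \cite{CY,CMY}. For a fixed general signal, Chen and Maleki \cite{CM} showed that normalized BIHT has Euclidean error $\mathcal O(\sigma_K(x))+\tilde{\mathcal O}(K/m)$.

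With unquantized measurements, strong entrywise guarantees are provided by Count-Sketch \cite{CCF} and Count-Min \cite{CMin}. Nakos \cite{Nakos1,Nakos2} adapted such sketches to 1-bit measurements in order to find the positions of the large entries. Their values are then estimated in the Euclidean norm from separate Gaussian measurements.

\subsection{Optimal quantized recovery}

Our results are expressed by the quantities
\begin{align}
r_m(x)&=\min\Big\{1,\ \min_{1\leq K\leq n}\Big[\sigma_K(x)+\frac{h(K)+L}{m}\Big]\Big\},\label{E:r}\\
E_m(x)&=\min\Big\{1,\sqrt{r_m(x)L/m}\Big\},\qquad
\Gamma_\epsilon(x)=\sum_i\min\Big\{\frac{|x_i|}{\epsilon},\frac{x_i^2}{\epsilon^2}\Big\}.\label{E:rates}
\end{align}
Optimality is measured on the class of signals that are at least as compressible as $x$,
\[
\mathcal C(x)=\{x':\ \|x'\|_2=1,\ \sigma_K(x')\leq\sigma_K(x)\text{ for }2\leq K\leq n\}.
\]

\begin{itemize}
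\item[1] With the measurements of HCS, a decoder that runs in time $\mathcal O(mn)$ and knows neither $K$ nor $\eta$ has entrywise error $\mathcal O(E_m(x))$ (Theorem~\ref{T:upper}). This multiplies the error bound of HCS by $\sqrt{r_m(x)}$. For example, for a $K$-sparse signal and $m=K^2$, both earlier approaches give $K^{-1}$ and ours gives $K^{-3/2}$, up to logarithms.

\item[2] For all $x,n,m,\eta$, every decoder has error at least $cE_m(x)$ on $\mathcal C(x)$ with these measurements (Theorem~\ref{T:lower}). In particular, all the logarithms in (\ref{E:r}) and (\ref{E:rates}) are necessary.

\item[3] Over all non-adaptive matrices, the number of measurements needed for entrywise error $\epsilon$ on $\mathcal C(x)$ is $\Gamma_\epsilon(x)$ up to logarithmic factors (Theorems~\ref{T:design} and~\ref{T:all}). The decoding time is nearly linear in $m+n$.
\end{itemize}

\begin{table}[ht]
\centering
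\caption{Measurements sufficient for entrywise error $\epsilon\leq K^{-1/2}$, logarithms omitted. The choice $K=n$ covers all signals.}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|cc|cc}
Signals & HCS & Euclidean bounds & Theorem~\ref{T:upper} & Theorem~\ref{T:design}\\\hline
$K$-sparse & $\epsilon^{-2}$ & $K/\epsilon$ & $\sqrt K/\epsilon$ & $\sqrt K/\epsilon$\\
$\sigma_K(x)\leq\sigma$ & $\epsilon^{-2}$ & $K/\epsilon$ if $\sigma\leq c\epsilon$ & $\sqrt K/\epsilon+\sigma/\epsilon^2$ & $\sqrt K/\epsilon+\sigma^2/\epsilon^2$\\
$\|x\|_1\leq\sqrt K$ & $\epsilon^{-2}$ & $K/\epsilon^3$ & $K^{1/4}/\epsilon^{3/2}$ & $\sqrt K/\epsilon$
\end{tabular}
\end{table}

Several ingredients have precedents. The first decoder corrects the HCS estimate by a control variate built from a pilot signal. An auxiliary vector was used to reduce the variance of sign random projections in \cite{KW}. The pilot is computed by BIHT steps \cite{JLBB}, and its guarantee is a version of the one in \cite{CM} for unknown $K$ with explicit logarithms. Our lower bound uses a conditional second moment to show that a sparse vector acts like noise, in the spirit of \cite{RXZ}. The designed matrix uses hashing with random signs \cite{AMS,CCF}, dyadic trees \cite{CMin,Nakos1}, and unbiased rounding on a geometric grid as in \cite{Natural}. Its main new step is to read an entry as the root of a tree minus the siblings along a path. The proof of Theorem~\ref{T:all} localizes the cell counting of \cite{JLBB}.

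Section~\ref{S:meas} collects the estimates for 1-bit measurements. Section~\ref{S:rec} gives the decoder and its error bound, and Section~\ref{S:lower} proves that the bound is optimal. Section~\ref{S:design} treats designed matrices, and Section~\ref{S:concl} states what remains open.

\section{1-bit Measurements}\label{S:meas}

In Sections~\ref{S:meas}--\ref{S:lower} the rows $\phi_j$ of $\Phi$ are independent standard Gaussian vectors. The rows in \cite{HCS} are uniform on the sphere. The two models are equivalent, since a decoder can normalize a row, or multiply a unit row by an independent $\chi_n$ variable, without changing $y$.

\subsection{Bijection}

A row $\phi$ \emph{separates} unit vectors $u,w$ if $\sign\langle\phi,u\rangle\neq\sign\langle\phi,w\rangle$. By \cite[Lemma 3.2]{GW} this has probability
\[
D_S(u,w)=\frac1\pi\arccos\langle u,w\rangle\leq\frac12\|u-w\|_2.
\]
The bijection used by HCS is $p_i=D_S(x,e_i)$, $x_i=\cos(\pi p_i)$. For a batch of $b$ rows, let $D_H(u,w)$ be the fraction of them that separate $u$ and $w$. The decoder can compute $D_H(x,w)$ from $y$, and HCS estimates $p_i$ by $D_H(x,e_i)$.

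\subsection{Consistency}

Given a unit vector $u$ and a batch of $b$ rows, define
\begin{align}
\hat p_i&=D_S(u,e_i)+D_H(x,e_i)-D_H(u,e_i),\label{E:phat}\\
v&=u+\frac{\sqrt{\pi/2}}{b}\sum_j\big(y_j-\sign\langle\phi_j,u\rangle\big)\phi_j.\label{E:v}
\end{align}
A row on which $u$ is consistent with $y$ contributes zero to both expressions. Their fluctuations are therefore small when $u$ is close to $x$.

We use Bernstein's inequality \cite[Theorem 2.10]{BLM} in the following form. If $\E|X|^a\leq\frac12a!\,\nu\kappa^{a-2}$ for all integers $a\geq2$, then the mean of $b$ independent copies of $X$ is within $\sqrt{2\nu t/b}+\kappa t/b$ of $\E X$ with probability at least $1-2e^{-t}$.

\begin{lemma}\label{L:cons}
{\rm(\textbf{Consistency})} Fix $u,i,K$ and $t>0$. Put $d=D_S(x,u)$ and $\omega(t)=\sqrt{dt/b}+t/b$. Each of the following holds with probability at least $1-2e^{-t}$:
\begin{align*}
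&{\rm(a)}\quad |D_H(x,u)-d|\leq2\omega(t),\qquad
{\rm(b)}\quad |\hat p_i-p_i|\leq2\omega(t),\\
&{\rm(c)}\quad \|(v-x)_{[K]}\|_2\leq C\omega(h(K)+t).
\end{align*}
\end{lemma}
\begin{IEEEproof}
The estimates in (a) and (b) are unbiased. The contribution of one row lies in $\{-1,0,1\}$ and vanishes unless the row separates $x$ and $u$. So Bernstein's inequality applies with $\nu=d$ and $\kappa=1$.

For (c), the identity $\E[\sign\langle\phi,u\rangle\,\phi]=\sqrt{2/\pi}\,u$ gives $\E v=x$. Fix a unit vector $w$, and let $\Pi$ project onto the span of $x,u,w$. Whether $\phi$ separates $x$ and $u$ depends only on the direction of $\Pi\phi$, which is independent of $\|\Pi\phi\|_2$. Hence $X=(\sign\langle\phi,x\rangle-\sign\langle\phi,u\rangle)\langle\phi,w\rangle$ satisfies
\[
\E|X|^a\leq2^ad\,\E\|\Pi\phi\|_2^a\leq C^aa!\,d.
\]
Thus $|\langle v-x,w\rangle|\leq C\omega(t')$ with probability at least $1-2e^{-t'}$. Take $t'=3h(K)+t$ and a union bound over $\frac12$-nets of the unit spheres of all $K$-dimensional coordinate subspaces. The nets have at most $\binom nK5^K\leq e^{3h(K)}$ points in total, and $\|(v-x)_{[K]}\|_2$ is at most twice the maximum of $\langle v-x,w\rangle$ over them.
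\end{IEEEproof}

\section{k-bit Reconstruction}\label{S:rec}

The decoder spends at most half of the rows on a pilot $u$ and evaluates (\ref{E:phat}) on the others. We assume $m\geq8$, since otherwise $E_m(x)\geq c$ and any output satisfies the bounds below.

\subsection{Pilot signal}

Let $T=\lfloor\log_2m\rfloor-2$ and $b_s=\lfloor2^{-s-2}m\rfloor$. Let $\mathcal K$ consist of $n$ and the powers $1,2,4,\dots$ below $n$. Start from $u_{T+1}=e_1$. For $s=T,\dots,1$, take two unused batches of $b_s$ rows each.
\begin{itemize}
\item[1] On the first batch, compute $v$ by (\ref{E:v}) with $u=u_{s+1}$. Almost surely $v\neq0$.
\item[2] Among the candidates $v_{[K]}/\|v_{[K]}\|_2$, $K\in\mathcal K$, let $u_s$ minimize $D_H(x,\cdot)$ on the second batch.
\end{itemize}
This uses at most $m/2$ rows. The supports of the candidates are nested, so they are found in time $\mathcal O(n)$ by repeated selection, and one row is tested against all of them in time $\mathcal O(n)$. The total time is $\mathcal O(mn)$.

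\begin{proposition}\label{P:pilot}
{\rm(\textbf{Pilot error})} With probability at least $1-\eta/2$, $D_S(x,u_1)\leq Cr_m(x)$.
\end{proposition}
\begin{IEEEproof}
Fix $K\in\mathcal K$. Let $I$ and $J$ index the $K$ largest entries of $v$ and $x$, and put $a=\|(v-x)_{[K]}\|_2$. From $\|v_{J\setminus I}\|_2\leq\|v_{I\setminus J}\|_2$ we get $\|x_{J\setminus I}\|_2\leq\|x_{I\setminus J}\|_2+2a$. Hence $\|x_{I^c}\|_2\leq\sigma_K(x)+2a$ and $\|v_{[K]}-x\|_2\leq\sigma_K(x)+3a$. Normalization at most doubles the distance to $x$, so
\begin{equation}\label{E:cand}
D_S\big(x,v_{[K]}/\|v_{[K]}\|_2\big)\leq\sigma_K(x)+3a.
\end{equation}

At stage $s$, apply Lemma~\ref{L:cons} with $t_s=L+s+2$, conditionally on the batches already used: part (c) on the first batch, and part (a) for each candidate on the second. The total failure probability is at most $\sum_{s\geq1}4ne^{-t_s}\leq\eta/2$. Part (a) gives $|D_H-D_S|\leq D_S/2+4t_s/b_s$ for every candidate. So $d_s=D_S(x,u_s)$ is at most three times the left side of (\ref{E:cand}) plus $16t_s/b_s$. Part (c) and the inequality between geometric and arithmetic means now yield
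\[
d_s\leq\frac18d_{s+1}+3\sigma_K(x)+C2^s\,\frac{h(K)+L+s}{m}.
\]
Iterating, and using $8^{-T}\leq8/m$, we obtain $d_1\leq C\sigma_K(x)+C(h(K)+L)/m$. Finally, choose $K$ by rounding the minimizer in (\ref{E:r}) up to an element of $\mathcal K$. This does not increase $\sigma_K(x)$ and at most doubles $h(K)$. Since also $d_1\leq1$, the claim follows.
\end{IEEEproof}

\subsection{Quantized recovery error bound}

Compute (\ref{E:phat}) with $u=u_1$ on the remaining $b\geq m/2$ rows, clip each $\hat p_i$ to $[0,1]$, and output
\begin{equation}\label{E:out}
\hat x_i=\cos(\pi\hat p_i),\qquad q^*=Q(\hat x).
\end{equation}

\begin{theorem}\label{T:upper}
{\rm(\textbf{Quantized recovery bound})} For every unit signal $x$, with probability at least $1-\eta$,
\[
\frac1\pi\|\hat x-x\|_\infty\leq\max_i|\hat p_i-p_i|\leq CE_m(x).
\]
On this event, for every quantizer, $q_i^*=q_i$ whenever $\sqrt{\delta_i}>CE_m(x)$.
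\end{theorem}
\begin{IEEEproof}
If $L>m$, then $E_m(x)=1$ and the bound is trivial. Otherwise $r_m(x)\geq L/m$. Apply Lemma~\ref{L:cons}(b) with $t=L+1$ to every $i$, conditionally on the pilot. The failure probability is at most $2ne^{-t}\leq\eta/2$. Together with Proposition~\ref{P:pilot} this gives
\[
\max_i|\hat p_i-p_i|\leq C\sqrt{r_m(x)L/m}+CL/m\leq CE_m(x).
\]
Clipping does not increase the error, and the cosine is $1$-Lipschitz. If $|\hat p_i-p_i|<\sqrt{\delta_i}$, then no inner boundary lies between $\hat x_i$ and $x_i$.
\end{IEEEproof}

Solving $CE_m(x)<\sqrt\delta$ for $m$ gives the replacement for (\ref{E:old}).

\begin{corollary}\label{C:amount}
{\rm(\textbf{Amount of measurements})} Let $\delta>0$. Then $q^*=Q(x)$ with probability at least $1-\eta$ if
\[
m\geq C\min\Bigg\{\frac L\delta,\ \min_{1\leq K\leq n}\Bigg[\frac{\sigma_K(x)L}{\delta}+\sqrt{\frac{(h(K)+L)L}{\delta}}\Bigg]\Bigg\}.
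\]
\end{corollary}

\textbf{Remark:} Suppose that $\eta$ is fixed and the margins $\sqrt{\delta_i}$ are of order $1/k$. Then (\ref{E:old}) asks for $\mathcal O(k^2\log n)$ measurements. Corollary~\ref{C:amount} asks for $\mathcal O(k\sqrt{n\log n})$ for any signal, and for $\mathcal O(k\sqrt K\log n)$ for a $K$-sparse one. The gain begins at $k\approx\sqrt K$, which is where the quantizer starts to distinguish an entry of size $K^{-1/2}$ from zero.

\section{Lower Bound for Gaussian Measurements}\label{S:lower}

A decoder is now any measurable, possibly randomized, function $\hat x$ of $(\Phi,y)$. We use two standard facts. First, for probability measures $P,P'$ and an event $\mathcal A$, Fano's inequality states that
\begin{equation}\label{E:fano}
P(\mathcal A)\log\big(1/P'(\mathcal A)\big)\leq D_{KL}(P\|P')+\log2.
\end{equation}
Second, if the \emph{overlap} $\int\min(dP,dP')$ exceeds $2\eta$, then every test between $P$ and $P'$ errs with probability more than $\eta$ under one of them.

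\subsection{Masking by a sparse vector}

The measurements are noiseless, so we let a part of the signal play the role of noise. Fix $s$ disjoint blocks of $B$ coordinates, placed at the end of $\{1,\dots,n\}$. Let $z$ have one nonzero entry $1/\sqrt s$ in each block, at independent uniform positions. For $0<\lambda\leq1$ and a unit vector $w$ supported outside the blocks, consider the signal
\[
x(w,z)=\frac{w+\lambda z}{\sqrt{1+\lambda^2}}.
\]
Write $\Phi=(G,G')$, where $G'$ consists of the columns in the blocks. Let $F$ be the standard normal distribution function, and define
\begin{align*}
f_w&=f_w(y\mid\Phi)={\Pr}_z\big(\sign(\Phi x(w,z))=y\big),\\
\bar f_w&=\E_{G'}f_w=\prod_{j=1}^mF\big(y_j\langle\phi_j,w\rangle/\lambda\big),\qquad H_w=-\log\bar f_w.
\end{align*}
Let $\E_w$ refer to the law of $(\Phi,y)$ with $z$ random. Under this law, $\bar f_w$ is the conditional probability of $y$ given $G$.

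\begin{lemma}\label{L:mask}
{\rm(\textbf{Masking})} There is an absolute constant $C_1\geq1$ such that:
\begin{itemize}
\item[(a)] $\E_we^{\beta H_w}\leq e^{2\beta m\lambda}$ for $0\leq\beta\leq\frac12$, and hence $\E_wH_w\leq2m\lambda$;
\item[(b)] for fixed $(G,y)$, $\E_{G'}f_w^2\leq\bar f_w^2\exp\big(se^{2H_w/s}/B\big)$;
\item[(c)] if $\|w-w'\|_2\leq\lambda$, then $\E_w\log(\bar f_w/\bar f_{w'})\leq C_1m\|w-w'\|_2^2/\lambda$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) The left side is the $m^{th}$ power of $\E[F(\theta)^{1-\beta}+F(-\theta)^{1-\beta}]$, where $\theta\sim\mathcal N(0,\lambda^{-2})$. This expectation is convex in $\beta$ and equals $1$ at $\beta=0$. Since $F(-|\theta|)\leq\frac12e^{-\theta^2/2}$, at $\beta=\frac12$ it is at most $1+\E e^{-\theta^2/4}/\sqrt2\leq1+\lambda$. So it is at most $1+2\beta\lambda$ in between. The bound on the mean follows by Jensen's inequality.

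(b) Gaussian hypercontractivity \cite{Nelson} implies that standard jointly normal variables $X,X'$ with correlation $\rho\in[0,1]$ satisfy, for every Borel set $A$,
\[
\Pr(X\in A,X'\in A)\leq\Pr(X\in A)^{2/(1+\rho)}\leq\Pr(X\in A)^{2-2\rho}.
\]
Write $f_w^2$ as a probability over two independent copies $z,z'$, and apply this inequality in each row with $\rho=\langle z,z'\rangle$. Since $s\rho$ is binomial with parameters $s$ and $1/B$,
\[
\E_{G'}f_w^2\leq\bar f_w^2\,\E e^{2\rho H_w}=\bar f_w^2\Big(1+\frac{e^{2H_w/s}-1}{B}\Big)^s.
\]

(c) Let $\kappa=-(\log F)''$, so that $\kappa(t)=\frac{F'(t)}{F(t)}\big(t+\frac{F'(t)}{F(t)}\big)$. The number $1-\kappa(t)$ is the variance of a standard normal variable conditioned to be at most $t$, so $\kappa\leq1$. The formula then gives $\kappa(t)\leq Ce^{-t}$ for all $t$. Fix $\theta$, and let $J(t)$ be the divergence $D_{KL}$ between the Bernoulli distributions with parameters $F(\theta)$ and $F(t)$, in this order. Then $J(\theta)=J'(\theta)=0$ and
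\[
J''(t)=F(\theta)\kappa(t)+F(-\theta)\kappa(-t)\leq Ce^{-|\theta|+|t-\theta|}.
\]
Indeed, for $\theta\geq0$ the two terms are at most $Ce^{-t}$ and $Ce^{-\theta}$, and the case $\theta<0$ is symmetric. With $\Delta=\theta-\theta'$ and $\bar\theta=(\theta+\theta')/2$, Taylor's formula gives
\[
J(\theta')\leq C\Delta^2e^{2|\Delta|}e^{-|\bar\theta|}.
\]
Now let $\theta=\langle\phi,w\rangle/\lambda$ and $\theta'=\langle\phi,w'\rangle/\lambda$. Since $w-w'\perp w+w'$, the variables $\Delta$ and $\bar\theta$ are independent. Their standard deviations are $\|w-w'\|_2/\lambda\leq1$ and at least $1/(2\lambda)$, respectively. Thus $\E J(\theta')\leq C\lambda^{-2}\|w-w'\|_2^2\cdot\lambda$. Summing over the rows proves (c).
\end{IEEEproof}

\subsection{Hard signals}

\begin{proposition}\label{P:hard}
{\rm(\textbf{Hard signals})} Let $s\geq200$, $B\geq10^4$ and $1+s+sB\leq n$. Suppose that
\[
\lambda=\frac{s\log B}{36m}\leq1\qquad\text{and}\qquad\Lambda:=\log\frac1\eta\leq m\lambda.
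\]
For every decoder there is a unit signal $x'$ with at most $2s+1$ nonzero entries and $\sigma_1(x')\leq2\lambda$ such that
\[
\Pr\Big(\|\hat x-x'\|_\infty\geq c\sqrt{\lambda\log(sB/\eta)/m}\Big)>\eta.
\]
\end{proposition}
\begin{IEEEproof}
We use random signals $x(w,z)$ in which $w$ is supported on the first $s+1$ coordinates and $\|w-e_1\|_2\leq\lambda$. All of them have the stated properties. It suffices to prove the bound once with $\log B$ and once with $\log(s/\eta)$ in place of $\log(sB/\eta)$.

For $\log B$, take $w=e_1$. The mutual information $I(z;\Phi,y)$ is at most the conditional entropy of $y$ given $G$, which is $\E_wH_w\leq2m\lambda\leq(s\log B)/18$. By (\ref{E:fano}), any guess of $z$ is correct with probability at most $\frac1{18}+\frac{\log2}{s\log B}<\frac12$. Distinct signals differ by at least $\lambda/\sqrt{2s}$ in some entry. Hence
\begin{equation}\label{E:blocks}
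\Pr\big(\|\hat x-x(e_1,z)\|_\infty\geq\lambda/\sqrt{8s}\big)>\tfrac12,
\end{equation}
and $\lambda^2/s=\lambda\log B/(36m)$, as required. For $\log(s/\eta)$ we distinguish two cases.

\emph{Case 1)} $\log(s/\eta)\leq s$. Let $U$ be uniform on the unit sphere of the coordinates $2,\dots,s+1$, and put
\[
w=\sqrt{1-\tau^2}\,e_1+\tau U,\qquad\tau^2=\frac{s\lambda}{200C_1m}.
\]
Since $m\lambda\geq s/4$, we have $\|w-e_1\|_2^2\leq2\tau^2\leq\lambda^2$. Mutual information is bounded by the average divergence from any fixed law, so
\[
I(U;\Phi,y)\leq\E\log\frac{f_w}{\bar f_w}+\E\log\frac{\bar f_w}{\bar f_{e_1}}.
\]
Given $(w,G,y)$, the matrix $G'$ has density $f_w/\bar f_w$ with respect to its Gaussian law. By Jensen's inequality and Lemma~\ref{L:mask}(b),(a), the first term is at most
\[
\frac sB\,\E e^{2H_w/s}\leq\frac sB\,e^{4m\lambda/s}=sB^{-8/9}\leq\frac s{100}.
\]
The second term is at most $s/100$ by Lemma~\ref{L:mask}(c).

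Let $U'$ be a conditionally independent copy of $U$ given $(\Phi,y)$. By data processing, $I(U;U')\leq s/50$. Two independent uniform unit vectors in $\mathbb R^s$ have inner product at least $\frac12$ with probability at most $e^{-s/8}$ \cite[Lemma 2.2]{Ball}. So (\ref{E:fano}) gives $\Pr(\langle U,U'\rangle\geq\frac12)<\frac12$, and therefore $\Pr(\|U-U'\|_2\geq1)\geq\frac12$.

For an orthogonal map $O$ of these $s$ coordinates, $(OU,\Phi O^\top,y)$ has the same law as $(U,\Phi,y)$. Hence $(OU,OU')$ has the same law as $(U,U')$. Conditionally on $\|U-U'\|_2\geq1$, the direction of $U-U'$ is thus distributed as $\gamma/\|\gamma\|_2$ with $\gamma\sim\mathcal N(0,I_s)$.

Let $t=\sqrt{\frac12\log(s/\eta)}$. The inequality $(t+a)^2/2\leq t^2+a^2$, integrated over $a\geq0$ in the Gaussian tail, gives $\Pr(|\gamma_1|\geq t)\geq e^{-t^2}/\sqrt2$. Consequently
\[
\Pr(\|\gamma\|_\infty\geq t)\geq1-e^{-\sqrt{s\eta/2}}\geq1-e^{-10\eta}\geq6\eta.
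\]
Chernoff's bound gives $\Pr(\|\gamma\|_2^2>10s)\leq e^{-3s}\leq\eta$. It follows that
\[
\Pr\big(\|U-U'\|_\infty\geq t/\sqrt{10s}\big)\geq\tfrac52\eta.
\]
An estimate computed from $(\Phi,y)$ has the same joint law with $U$ as with $U'$. So it misses $U$ by at least $t/\sqrt{40s}$ in some entry with probability at least $\frac54\eta$. The corresponding entries of the signal are $\tau U/\sqrt{1+\lambda^2}$, which gives the error $c\sqrt{\lambda\log(s/\eta)/m}$.

\emph{Case 2)} $\log(s/\eta)>s$. Since $\log s\leq s/2$, we have $\Lambda\geq\frac12\log(s/\eta)\geq s/2\geq100$. Let $w_0=e_1$, and let $w_1$ be a unit vector in the span of $e_1,e_2$ with
\[
\|w_0-w_1\|_2^2=\tau^2=\frac{\lambda\Lambda}{16C_1m}\leq\lambda^2.
\]
We abbreviate the subscripts $w_0,w_1$ to $0,1$. Lemma~\ref{L:mask}(c) gives $\E_0(H_1-H_0)\leq\Lambda/16$. Also $\E_0(H_0-H_1)_+\leq\E_0e^{H_0-H_1}=1$, so $\E_0(H_1-H_0)_+\leq\Lambda/8$. By Markov's inequality, the set
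\[
\mathcal A=\{(G,y):H_0\leq8m\lambda,\ H_1-H_0\leq\Lambda/2\}
\]
has probability at least $\frac12$ under $w_0$.

Fix $(G,y)\in\mathcal A$. Then $H_0,H_1\leq9m\lambda=\frac s4\log B$, so Lemma~\ref{L:mask}(b) gives
\[
\E_{G'}f_i^2\leq\bar f_i^2e^{s/\sqrt B}\leq\bar f_i^2e^{\Lambda/50},\qquad i=0,1.
\]
By the Paley--Zygmund inequality, $\Pr_{G'}(f_i\geq\bar f_i/2)\geq\frac14e^{-\Lambda/50}$. Since $z$ has nonnegative entries, both $f_0$ and $f_1$ are nondecreasing in the independent variables $y_jG'_{jl}$. Harris's inequality \cite[Theorem 2.15]{BLM} states that increasing events in independent variables are nonnegatively correlated. Therefore
\[
\E_{G'}\min(f_0,f_1)\geq\frac1{32}e^{-\Lambda/25}\min(\bar f_0,\bar f_1)\geq\frac1{32}e^{-0.54\Lambda}\bar f_0.
\]
Integrating over $\mathcal A$ shows that the two laws of $(\Phi,y)$ have overlap at least $\frac1{64}e^{-0.54\Lambda}>2\eta$. Signals drawn under $w_0$ and $w_1$ differ by at least $\tau/2$ in a fixed one of their first two entries. So under one of the two laws the error is at least $\tau/4\geq c\sqrt{\lambda\log(s/\eta)/m}$ with probability more than $\eta$.
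\end{IEEEproof}

\subsection{Optimality of the error bound}

\begin{theorem}\label{T:lower}
{\rm(\textbf{Optimality})} For every unit signal $x$, every $m\geq1$ and every decoder, there is $x'\in\mathcal C(x)$ such that, with $y=\sign(\Phi x')$,
\[
\Pr\big(\|\hat x-x'\|_\infty\geq cE_m(x)\big)>\eta.
\]
\end{theorem}
\begin{IEEEproof}
The class $\mathcal C(x)$ contains all $2$-sparse unit vectors, and we first use only these. Let $\theta=\min\{1,\Lambda/(2m)\}$ with $\Lambda=\log(1/\eta)$. The signals $e_1$ and $e_1\cos\theta+e_2\sin\theta$ differ by at least $\theta/2$ in the second entry. Their laws have overlap $(1-\theta/\pi)^m\geq e^{-2m\theta/\pi}\geq\eta^{1/3}>2\eta$. This forces the error $c\min\{1,\Lambda/m\}$.

The proof of (\ref{E:blocks}) needs only $B^s\geq9$, $1+sB\leq n$ and $\lambda\leq\min\{1,s\log B/(36m)\}$. For $n\geq10$, taking $s=1$ and $B=n-1$ there forces the error $c\min\{1,(\log n)/m\}$. For $n<10$ we have $L\leq C\Lambda$. In all cases we obtain the lower bound $c\min\{1,L/m\}$.

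Write $r=r_m(x)$, and let $C_0$ be a large absolute constant. If $mr\leq C_0L$, the bound just proved is enough. So assume $mr>C_0L$. Taking $K=n$ in (\ref{E:r}) gives $mr\leq n+L$, and hence $n\geq mr/2\geq C_0/2$. Let $s$ be the largest integer with
\[
s\leq n/(3\cdot10^4)\qquad\text{and}\qquad h(s)\leq mr/8.
\]
Since $h(200)\leq200L$, we have $s\geq200$ when $C_0$ is large. By maximality, either $h(s)\geq s\geq cn$ or $2h(s)\geq h(s+1)>mr/8$. In both cases $h(s)\geq cmr$.

Put $B=\lfloor n/(3s)\rfloor\geq10^4$ and $\lambda=s\log B/(36m)$. Then $1+s+sB\leq n$ and $\frac12h(s)\leq s\log B\leq h(s)$. Thus $c_1r\leq\lambda\leq r/4$, where $c_1>0$ does not depend on $C_0$. In particular $m\lambda\geq c_1C_0L\geq\Lambda$ when $C_0$ is large. Moreover, $sB\geq n/6$ gives $\log(sB/\eta)\geq L/2$. Proposition~\ref{P:hard} now provides a signal $x'$ on which the error is at least $c\sqrt{rL/m}$ with probability more than $\eta$.

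It remains to check that $x'\in\mathcal C(x)$. For $K>2s$ we have $\sigma_K(x')=0$. For $1\leq K\leq2s$, definition (\ref{E:r}) gives
\[
\sigma_K(x)\geq r-\frac{2h(s)+L}{m}\geq\frac r2\geq2\lambda\geq\sigma_K(x').
\]
\end{IEEEproof}

\textbf{Remark:} Every $x'\in\mathcal C(x)$ satisfies $r_m(x')\leq2r_m(x)$, because $K=1$ in (\ref{E:r}) can be replaced by $K=2$. Theorems~\ref{T:upper} and~\ref{T:lower} therefore determine the minimax error on $\mathcal C(x)$ up to an absolute constant. The lower bound also covers decoders that output only a quantization. If all intervals of $Q$ are shorter than $cE_m(x)/2$, apply the theorem to the midpoints of the reported intervals. With probability more than $\eta$, some entry then lies at distance at least $cE_m(x)/2$ from its reported interval.

\section{Designed Measurements}\label{S:design}

We now allow any random matrix that is drawn independently of the signal. We have $\Gamma_\epsilon(x)=\sum_i\psi(x_i^2/\epsilon^2)$, where $\psi(t)=\min\{\sqrt t,t\}$ is increasing, concave and subadditive. For every vector $x$ and $a\geq1$, it follows that
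\begin{equation}\label{E:scale}
a\Gamma_\epsilon(x)\leq\Gamma_{\epsilon/a}(x)=\Gamma_\epsilon(ax)\leq a^2\Gamma_\epsilon(x),\qquad
\|x\|_2\leq\epsilon\max\{1,\Gamma_\epsilon(x)\}.
\end{equation}

In the next two subsections we observe a vector $\xi\in\mathbb R^N$ through non-adaptive \emph{comparisons} of the form ``is $\langle a,\xi\rangle\geq T$?''. We assume that $\epsilon\leq\frac12$ and that, for a known integer $D$,
\begin{equation}\label{E:assume}
N\leq2\epsilon^{-2},\qquad\|\xi\|_2\leq200,\qquad2^D\geq100\max\{1,\Gamma_\epsilon(\xi)\}.
\end{equation}
The thresholds $T$ will be removed in the proof of Theorem~\ref{T:design}.

\subsection{Tree sketch}

We first describe how to measure a linear form $Y$ with $|Y|\leq300/\epsilon$ at a relative precision $0<\alpha\leq1$. Take the grid $\theta_{\pm j}=\pm\epsilon((1+\alpha)^j-1)$, $0\leq j\leq J$, where $J=\mathcal O(\alpha^{-1}\log(1/\epsilon))$ is the first index with $\theta_J\geq300/\epsilon$. Draw $T_j$ uniformly from $[\theta_j,\theta_{j+1}]$, and set
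\[
\tilde Y=\theta_{-J}+\sum_{j=-J}^{J-1}(\theta_{j+1}-\theta_j)\mathbf 1\{Y\geq T_j\}.
\]
Only the term whose interval contains $Y$ is random, and that interval has length at most $\alpha(|Y|+\epsilon)$. Hence
\begin{equation}\label{E:round}
\E\tilde Y=Y,\qquad\E(\tilde Y-Y)^2\leq\tfrac12\alpha^2(Y^2+\epsilon^2).
\end{equation}

Now take a complete binary tree of depth $D$. Give each coordinate $j$ a uniform leaf and a uniform sign $g_j$, all independent. We write $j\in A$ if the leaf of $j$ descends from the node $A$. For each node $A$ at depth $l=0,\dots,D$, measure
\[
Y_A=\sum_{j\in A}g_j\xi_j
\]
at precision $\alpha=2^{l-D}$ with independent thresholds. This is possible because $|Y_A|\leq\sqrt N\|\xi\|_2\leq300/\epsilon$. One tree uses $\mathcal O(2^DD\log(1/\epsilon))$ comparisons.

Let $A_l'(i)$ be the sibling of the node at depth $l$ that contains $i$. We estimate $\xi_i$ by
\begin{equation}\label{E:Z}
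Z_i=g_i\Big(\tilde Y_{\rm root}-\sum_{l=1}^D\tilde Y_{A_l'(i)}\Big).
\end{equation}
Without rounding, the bracket would be the value of the leaf of $i$. The advantage of (\ref{E:Z}) is that $\xi_i$ itself is rounded only at the root, where the precision is finest.

For $j\neq i$, put $w_{ij}=2^{l-D}$ if $j\in A_l'(i)$, and $w_{ij}=1$ if $i$ and $j$ share a leaf. For any vector $\zeta$, let $V_i(\zeta)=\sum_{j\neq i}w_{ij}^2\zeta_j^2$. This depends on the leaves but not on the signs or the thresholds.

\begin{lemma}\label{L:tree}
{\rm(\textbf{Tree sketch})} Assume (\ref{E:assume}).
\begin{itemize}
\item[(a)] Conditionally on the leaves, for every $a\in\mathbb R^N$ the variable $\langle a,Z-\xi\rangle$ has mean zero and variance at most $\sum_ia_i^2(2V_i(\xi)+\epsilon^2)$.
\item[(b)] $\E V_i(\zeta)\leq2^{2-D}\|\zeta\|_2^2$ for every $\zeta$, and $\Pr(V_i(\xi)>v^2)\leq\epsilon/(25v)$ for $v\geq\epsilon$.
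\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) Let $R_A=\tilde Y_A-Y_A$, and let $A'$ be the sibling of $A$. Then
\[
\langle a,Z-\xi\rangle=\sum_{\substack{i<j\\ \text{same leaf}}}g_ig_j(a_i\xi_j+a_j\xi_i)
+R_{\rm root}\sum_ia_ig_i-\sum_{A\neq{\rm root}}R_A\sum_{i\in A'}a_ig_i.
\]
Given the signs, the $R_A$ are independent and centered. So all terms are centered and uncorrelated. The first sum has variance at most $2\sum_ia_i^2\sum_j\xi_j^2$, where $j$ runs over the other coordinates in the leaf of $i$.

The nodes $A$ and $A'$ involve disjoint sets of signs. By (\ref{E:round}), the term of a node $A$ at depth $l\geq1$ therefore has variance at most $\frac124^{l-D}(\|\xi_A\|_2^2+\epsilon^2)\|a_{A'}\|_2^2$. By the Cauchy--Schwarz inequality and $\E(\sum_ia_ig_i)^4\leq3\|a\|_2^4$, the root term has variance at most $\frac124^{-D}(3\|\xi\|_2^2+\epsilon^2)\|a\|_2^2$. Add these bounds, and use $\sum_{l=0}^D4^{l-D}\leq\frac43$ together with $\|\xi\|_2\leq2^D\epsilon/100$, which follows from (\ref{E:scale}) and (\ref{E:assume}).

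(b) For $1\leq l\leq D$ we have $\Pr(w_{ij}\geq2^{l-D})=2^{1-l}$. Hence $\Pr(w_{ij}\geq t)\leq2^{1-D}/t$ for $t>0$. Since $w_{ij}\leq1$, for $b>0$ we get
\[
\E\min\{1,b^2w_{ij}^2\}=\int_0^{\min\{1,1/b\}}2b^2t\Pr(w_{ij}\geq t)\,dt\leq2^{2-D}\min\{b,b^2\}.
\]
The case $b=1$ gives the first claim. For the second, (\ref{E:scale}) and (\ref{E:assume}) give
\[
\Pr(V_i(\xi)>v^2)\leq\sum_{j\neq i}\E\min\Big\{1,\frac{w_{ij}^2\xi_j^2}{v^2}\Big\}
\leq2^{2-D}\Gamma_v(\xi)\leq2^{2-D}\frac\epsilon v\Gamma_\epsilon(\xi)\leq\frac{\epsilon}{25v}.
\]
\end{IEEEproof}

\subsection{Norm estimation}

Signs carry no scale, so we shall have to divide by $\|\xi\|_2$. The norm of an entrywise estimate is not accurate enough, because the errors of the $N$ entries accumulate. We therefore construct unbiased estimates with small variance in every direction.

\begin{proposition}\label{P:norm}
{\rm(\textbf{Entries and norm})} Assume (\ref{E:assume}). From $\mathcal O(\log(1/\epsilon))$ independent trees one can compute $\hat\xi$ and $\hat\nu$ such that, with probability at least $0.98$,
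\[
\|\hat\xi-\xi\|_\infty\leq4\epsilon,\qquad\big|\hat\nu-\|\xi\|_2^2\big|\leq C\epsilon.
\]
\end{proposition}
\begin{IEEEproof}
Lemma~\ref{L:tree} and Chebyshev's inequality give $\Pr(|Z_i-\xi_i|>4\epsilon)\leq\frac1{25}+\frac3{16}<\frac14$. Let $\hat\xi$ be the entrywise median over $\mathcal O(\log(1/\epsilon))$ trees. By Hoeffding's inequality and a union bound over the $N$ entries, $\|\hat\xi-\xi\|_\infty\leq4\epsilon$ with probability at least $0.99$. Condition on such a $\hat\xi$, and put
\[
\bar\xi_j=\max\{|\hat\xi_j|-4\epsilon,0\},\qquad\zeta_j=\min\{|\xi_j|,8\epsilon\}.
\]
Then $\bar\xi_j\leq|\xi_j|\leq\bar\xi_j+\zeta_j$ and $\|\zeta\|_2^2\leq8\epsilon^2\Gamma_\epsilon(\xi)$.

Take three further trees, indexed by $t=1,2,3$. For each $i$, the decoder chooses the index $t(i)$ that minimizes $V_i^t(\bar\xi)$ and sets $W_i=Z_i^{t(i)}$. By this choice,
\[
V_i^{t(i)}(\xi)\leq2V_i^{t(i)}(\bar\xi)+2V_i^{t(i)}(\zeta)\leq2\min_tV_i^t(\xi)+2\sum_tV_i^t(\zeta).
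\]
Lemma~\ref{L:tree}(b) gives $\E V_i^t(\zeta)\leq\epsilon^2/3$. With the independence of the three trees, it also gives
\[
\E\min_tV_i^t(\xi)\leq\epsilon^2+\int_\epsilon^\infty2v\Big(\frac\epsilon{25v}\Big)^3dv\leq2\epsilon^2.
\]
Thus $\E V_i^{t(i)}(\xi)\leq6\epsilon^2$. The indices $t(i)$ depend on the three trees only through their leaves. Given the leaves, $\langle a,W-\xi\rangle$ is a sum of three independent centered terms, each covered by Lemma~\ref{L:tree}(a). Averaging over the leaves, we obtain
\begin{equation}\label{E:cov}
\E\langle a,W-\xi\rangle^2\leq13\epsilon^2\|a\|_2^2\qquad\text{for all }a\in\mathbb R^N.
\end{equation}

Construct $W'$ in the same way from three more trees, and let $\hat\nu=\langle W,W'\rangle$. Then
\[
\hat\nu-\|\xi\|_2^2=\langle\xi,W-\xi\rangle+\langle\xi,W'-\xi\rangle+\langle W-\xi,W'-\xi\rangle.
\]
By (\ref{E:cov}), the first two terms have second moment at most $C\epsilon^2$. Given $\hat\xi$, the vectors $W$ and $W'$ are independent. So the last term has second moment at most $13\epsilon^2\,\E\|W'-\xi\|_2^2\leq169N\epsilon^4\leq C\epsilon^2$. Markov's inequality gives the bound on $\hat\nu$ with conditional probability at least $0.99$.
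\end{IEEEproof}

\subsection{Error bound for the designed matrix}

\begin{theorem}\label{T:design}
{\rm(\textbf{Designed recovery bound})} Let $0<\epsilon\leq\frac12$ and $\Gamma\geq1$. There are a random matrix $\Phi$, whose law depends only on $n,\epsilon,\eta,\Gamma$, with
\[
m\leq C\,\Gamma L\log^3(1/\epsilon)
\]
rows, and a decoder that uses $\mathcal O(m+nL\log(1/\epsilon))$ arithmetic operations, with the following property. For every unit signal $x$ with $\Gamma_\epsilon(x)\leq\Gamma$, the output computed from $\sign(\Phi x)$ satisfies $\|\hat x-x\|_\infty\leq\epsilon$ with probability at least $1-\eta$.
\end{theorem}
\begin{IEEEproof}
By (\ref{E:scale}), it suffices to obtain the error $C\epsilon$ for all $\epsilon$ below a small absolute constant. We may assume $\Gamma\leq\epsilon^{-2}$, since every unit signal has $\Gamma_\epsilon(x)\leq\epsilon^{-2}$. We describe one copy of the scheme, which succeeds for each fixed entry $i$ with probability at least $0.9$. The entrywise median of $\mathcal O(L)$ independent copies then succeeds for all entries with probability at least $1-\eta$.

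Give each coordinate $j$ a uniform bucket $b(j)\in\{1,\dots,\lceil\epsilon^{-2}\rceil\}$ and a uniform sign $s_j$, all independent. Let $(\Psi x)_b=\sum_{j:b(j)=b}s_jx_j$, and discard the empty buckets. Then $\Psi x\in\mathbb R^N$ with $N\leq\min\{n,2\epsilon^{-2}\}$. Two coordinates collide with probability at most $\epsilon^2$, so
\[
\E\big(s_i(\Psi x)_{b(i)}-x_i\big)^2\leq\epsilon^2,\qquad\E\big(\|\Psi x\|_2^2-1\big)^2\leq2\epsilon^2.
\]
Jensen's inequality over the signs and the subadditivity of $\psi$ give $\E\Gamma_\epsilon(\Psi x)\leq\Gamma_\epsilon(x)$. Draw $\gamma\sim\mathcal N(0,I_n)$ and let $R=\langle\gamma,x\rangle\sim\mathcal N(0,1)$. With probability at least $0.96$,
\begin{gather*}
0.01\leq|R|\leq4,\qquad|s_i(\Psi x)_{b(i)}-x_i|\leq10\epsilon,\\
\big|\|\Psi x\|_2^2-1\big|\leq15\epsilon,\qquad\Gamma_\epsilon(\Psi x)\leq100\Gamma.
\end{gather*}
On this event, $\xi=\Psi x/|R|$ satisfies $\frac18\leq\|\xi\|_2\leq200$ and $\Gamma_\epsilon(\xi)\leq10^6\Gamma$. So (\ref{E:assume}) holds with $D=\lceil\log_2(10^8\Gamma)\rceil=\mathcal O(\log(1/\epsilon))$.

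A comparison $\langle a,\xi\rangle\geq T$ holds exactly when
\[
\sign\big\langle\Psi^\top a-T\sign(R)\gamma,\ x\big\rangle=1.
\]
We put into $\Phi$ the row $\gamma$ and, for each comparison in Proposition~\ref{P:norm}, both rows $\Psi^\top a\pm T\gamma$. The decoder learns $\sign(R)$ from the row $\gamma$ and then reads the appropriate row of each pair. No row depends on $x$.

The decoder outputs $s_i\hat\xi_{b(i)}/\sqrt{\hat\nu}$, or $0$ if $\hat\nu\leq0$. By Proposition~\ref{P:norm}, with total probability at least $0.94$ the event above holds and the output is within $C\epsilon$ of
\[
s_i\xi_{b(i)}/\|\xi\|_2=s_i(\Psi x)_{b(i)}/\|\Psi x\|_2,
\]
which in turn is within $C\epsilon$ of $x_i$.

One copy has $\mathcal O(\log(1/\epsilon))$ trees with $\mathcal O(\Gamma\log^2(1/\epsilon))$ rows each, which gives the bound on $m$. The decoder works from the buckets, leaves and signs that define $\Phi$. The values $\tilde Y_A$ take time linear in the number of rows. In each tree, all $Z_i$ and all $V_i(\bar\xi)$ are obtained in time $\mathcal O(2^D+N)$ by accumulating sums along the edges. This gives the stated decoding time.
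\end{IEEEproof}

\begin{corollary}
{\rm(\textbf{Amount of designed measurements})} Suppose that every entry of the unit signal $x$ is more than $\epsilon$ away from $S_1,\dots,S_{k-1}$, where $\epsilon\leq\frac12$. Then $Q(x)$ can be recovered with probability at least $1-\eta$ from $\mathcal O(\Gamma L\log^3(1/\epsilon))$ measurements, with $\Gamma=\sqrt K/\epsilon$ on the class $\|x\|_1\leq\sqrt K$, and with $\Gamma=\sqrt K/\epsilon+\sigma^2/\epsilon^2$ on the class $\sigma_K(x)\leq\sigma$.
\end{corollary}
\begin{IEEEproof}
We have $\Gamma_\epsilon(x)\leq\|x\|_1/\epsilon$ and $\Gamma_\epsilon(x)\leq\|x_{[K]}\|_1/\epsilon+\sigma_K(x)^2/\epsilon^2$. Apply Theorem~\ref{T:design} and output $Q(\hat x)$.
\end{IEEEproof}

\subsection{Lower bound for all matrices}

For $u>0$ let
\[
N_x(u)=\sum_i\min\{1,x_i^2/u^2\}=\min_{0\leq K\leq n}\big(K+\sigma_K(x)^2/u^2\big).
\]
Integrating term by term gives
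\begin{equation}\label{E:int}
\Gamma_\epsilon(x)\leq\frac1\epsilon\int_\epsilon^\infty N_x(u)\,du\leq2\Gamma_\epsilon(x).
\end{equation}
Every $x'\in\mathcal C(x)$ has $N_{x'}\leq2N_x$, and hence $\Gamma_\epsilon(x')\leq4\Gamma_\epsilon(x)$. So Theorem~\ref{T:design} with $\Gamma=4\Gamma_\epsilon(x)$ covers all of $\mathcal C(x)$. The next theorem shows that only logarithmic factors can be saved. By (\ref{E:scale}), the number $50$ in it affects only constants.

\begin{theorem}\label{T:all}
{\rm(\textbf{Lower bound for all matrices})} Let $x$ be a unit signal and $0<\epsilon\leq\frac12$. Suppose that some random $m\times n$ matrix and some decoder achieve $\|\hat x-x'\|_\infty\leq\epsilon/50$ with probability at least $\frac12$ for each $x'\in\mathcal C(x)$. Then
\[
m\geq\frac{\Gamma_\epsilon(x)}{4\log(e/\epsilon)}.
\]
\end{theorem}
\begin{IEEEproof}
Let $u$ maximize $uN_x(u)$ on $[\epsilon,1]$, and write $M=N_x(u)$. Then $uM\geq N_x(1)=1=\int_1^\infty N_x$, so (\ref{E:int}) gives $\epsilon\Gamma_\epsilon(x)\leq uM\log(e/\epsilon)$.

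Put $s=\max\{1,\lfloor M/2\rfloor\}$, so that $M/4\leq s\leq\min\{M,n-1\}$. Draw $t$ uniformly from $[0,u/2]^s$, and let
\[
x'=\Big(\sqrt{1-\|t\|_2^2},\ t,\ 0,\dots,0\Big).
\]
Here $\|t\|_2^2\leq Mu^2/4\leq\frac14$. For $K>s$ we have $\sigma_K(x')=0$. For $2\leq K\leq s$ we have $\sigma_K(x)^2\geq(M-K)u^2\geq Mu^2/2\geq\sigma_K(x')^2$. So $x'\in\mathcal C(x)$.

By averaging, we can fix the matrix and the randomness of the decoder so that the success probability over $t$ is at least $\frac12$. The signal $x'$ is a positive multiple of $(1,t',0,\dots,0)$, where $t'=t/\sqrt{1-\|t\|_2^2}$. Outside a null set, $y$ is therefore determined by the region that contains $t'$ in an arrangement of at most $m$ affine hyperplanes in $\mathbb R^s$. There are at most $\sum_{j\leq s}\binom mj\leq(e(1+m/s))^s$ regions. Each output is successful on at most a fraction $(2\epsilon/(25u))^s$ of the cube. Hence
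\[
\frac12\leq\Big(\frac{2e\epsilon(1+m/s)}{25u}\Big)^s.
\]
This implies $1+m/s\geq2u/\epsilon$, and so $m\geq su/\epsilon\geq uM/(4\epsilon)$.
\end{IEEEproof}

\textbf{Remark:} The advantage of the designed matrix is polynomial. Let $J=\lfloor1/\epsilon\rfloor<n$, and let $x$ be proportional to $e_1+\epsilon(e_2+\dots+e_{J+1})$. Then $\Gamma_\epsilon(x)\leq2/\epsilon$, so $\tilde{\mathcal O}(\epsilon^{-1})$ designed measurements give entrywise error $\epsilon$ on $\mathcal C(x)$. On the other hand, $r_m(x)\geq c\min\{\sqrt\epsilon,1/(m\epsilon)\}$. By Theorem~\ref{T:lower}, every decoder needs $\Omega(\epsilon^{-3/2})$ Gaussian measurements for the same task.

\section{Conclusion}\label{S:concl}

The bound $\mathcal O(\epsilon^{-2}\log n)$ of HCS can be improved in two steps: 1) with the same measurements, a one-pass decoder reaches the entrywise error $E_m(x)$, which is optimal up to an absolute constant; 2) with a designed matrix, $\Gamma_\epsilon(x)$ measurements are necessary and sufficient up to logarithmic factors.

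As in the main theorem of \cite{HCS}, the guarantees concern a fixed signal and noiseless measurements. The constants have not been optimized, and we report no experiments. The lower bounds concern entrywise accuracy, and they do not exclude savings for one particular coarse quantizer. For designed matrices, a gap of order $L\log^4(1/\epsilon)$ between Theorems~\ref{T:design} and~\ref{T:all} remains open.

\end{document}
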